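\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Hiding Among Oblivious Traders: Tight Bounds on MEV from Absolute Commitments in Large Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Hiding Among Oblivious Traders}
\institute{}
\maketitle

\begin{abstract}
Landis and Schwartzbach showed that a miner can turn a competitive market into a monopoly using a smart contract that conditions on everyone else's contracts. We determine how much of this can be prevented in a large market. There are $n$ traders with concave, quasi-linear valuations for $m$ goods, and order sizes and prices are at most one. A hidden, uniformly random set of $h$ traders are \emph{oblivious}: they deploy no contract and bid truthfully. In a uniform-price batch auction that cannot be censored, the extracted value is at most $\sqrt{m/h}$ per trader in every Nash equilibrium, whatever contracts and side payments are available and however large $n$ is. This defense is optimal. As the market grows with finitely many known types, a well-funded first mover extracts at least as much per trader from every anonymous exchange with bounded payoffs, in every sequential equilibrium. The optimal value is the per-capita surplus of the market minus that of $h+1$ random traders. In a balanced market for block space, the miner's share of the surplus tends to $2^{-h}\binom{h}{\lfloor h/2\rfloor}$, so a single oblivious trader protects half of it. Posted prices, in contrast, lose a share that does not vanish with $h$.
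\end{abstract}

\section{Introduction}
A decentralized exchange (DEX) relies on competition. The profit that miners draw from their position, known as miner extractable value (MEV) \cite{flash}, is held in check by the ability of a user to turn to another miner. Landis and Schwartzbach \cite{mev} observed that smart contracts can remove this check. In their \emph{popsicle game}, the first miner makes an \emph{absolute commitment}, a contract that conditions on the contracts deployed after it. The contract threatens anyone who does not fall in line, and its owner collects the entire surplus. They call for mitigations, and in \cite{aamas} they leave open how to design mechanisms that withstand such commitments.

Changing the rules of the exchange is not enough. We will see that when all traders are known to be strategic, a well-funded attacker takes almost the entire surplus of a large market under any anonymous rules with bounded payoffs. The attack does, however, need to know who has refused it. Real markets contain people who never deploy a contract and simply submit the order they want. Following \cite{ecai}, we call them \emph{oblivious}. A trader who refuses the attacker can pretend to be one of them. This leads to a quantitative question.

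\begin{quote}
\em If only a handful of traders are oblivious, how much can absolute commitments extract from the best possible exchange?
\end{quote}

We answer it exactly for large markets. There are $n$ traders with concave, quasi-linear valuations for $m$ goods, with order sizes and prices normalized to at most one. A hidden, uniformly random set of $h$ traders are oblivious. Let $w_r$ be the expected surplus per capita that $r$ random traders can realize among themselves. The answer is the \emph{sampling gap}
\[
\Delta_h=w_n-w_{h+1}.
\]

\begin{itemize}
\item \emph{A defense (\cref{thm:defense}).} In a uniform-price batch auction that cannot be censored, every Nash equilibrium has MEV at most $n\Delta_h+h$, and at most $n\sqrt{m/h}$. On average, the traders' utilities are within $2\sqrt{m/h}$ of their utilities at an approximate clearing price. The error is exponentially small in $h$ if the clearing price is sharply determined. This holds for all contracts, commitment orders and side payments. What matters is the \emph{number} of oblivious traders, and their share of the market may tend to zero.
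\item \emph{A matching attack (\cref{thm:main}).} Fix $h$, and let the market grow with finitely many known types. In every anonymous exchange with bounded payoffs, and in every sequential equilibrium, a first mover with private coins and enough collateral extracts at least $n\Delta_h-o(n)$. The batch auction is therefore asymptotically optimal for every such market and every $h$.
\item \emph{The pricing rule matters (\cref{thm:posted}).} Suppose vendors post prices, as in the popsicle game, and there are $\kappa\geq1$ vendors per buyer. In a large market the same attacker takes at least a share $e^{-\kappa}$ of the surplus, less the tick size, for every fixed $h$.
\end{itemize}

The defense extends to unequal order sizes and occasional censorship (\cref{thm:robust}). Its guarantees concern totals over traders, not each individual.

\subsection{Related Work}
Absolute commitments were formalized by Hall-Andersen and Schwartzbach \cite{has}. They have been used to attack auctions \cite{ecai}, an escrow mechanism \cite{aamas} and exchanges \cite{mev}, and related attacks target consensus rewards \cite{sarenche}. A resilient two-party escrow is identified in \cite{aamas}. The attack in \cite{ecai} accommodates oblivious agents by exempting them, which requires knowing who they are. We are not aware of an earlier bound on what absolute commitments can extract from a large exchange.

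Batch auctions are an established remedy for front-running \cite{budish,speedex}. Among recent designs, Otter \cite{otter} makes truthful behavior dominant for users and builders, assuming censorship resistance and uncongested blocks. Such guarantees concern actions within the mechanism, and they do not cover outside contracts that threaten or pay other participants. Wu, Shi and Chung \cite{wu} assume a minimum number of honest users in order to obtain positive miner revenue in fee mechanisms.

We borrow several ideas from economics. The deviation that imitates a non-strategic type is due to Kreps et al.\ \cite{kmrw}. The closest precedent for our defense is the anti-folk theorem of Sugaya and Wolitzky \cite{sw}, in which such types destroy cooperation in large anonymous repeated games, including Cournot cartels. Like the pivotality bounds of \cite{mp,as}, that result rests on a single deviation being hard to detect. In our model $h$ is known exactly, so a refusal is detected with certainty. It is hard to \emph{punish}, because any uniform price leaves a group at least the surplus it could realize alone. This last fact is the classical core property of market games \cite{ss}.

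On the attack side, it is known that an outsider can profit by offering binding contracts \cite{bono,ramirez}, and that a bonus which is never paid can eliminate unwanted equilibria \cite{mt,dalbo}. We use that device in \cref{lem:contract}. The new ingredient is a threat that works against every anonymous exchange (\cref{lem:clone}). It is inspired by the replica economies of Debreu and Scarf \cite{ds}.

\section{Our Scenario: A Crowded Boardwalk}
In the popsicle game, vendors stand for miners and a popsicle stands for a slot in a block. The game of \cite{mev} has one buyer. Our running example, the \emph{popsicle market}, has many buyers, no discounting and no fees. Each vendor has one popsicle, which costs nothing to supply, and each buyer values one popsicle at $1$. The market is \emph{balanced} if there are equally many buyers and vendors, in which case the surplus is $1/2$ per trader.

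Suppose a miner demands that everybody in a large balanced market sign a contract, and that all trades on the exchange clear at one price $p$. The miner controls the signers, so they can move $p$ at will. A lone buyer who refuses is met with $p=1$, and a lone vendor with $p=0$. Refusing is worth nothing, and the miner takes everything.

Now let one unknown trader be oblivious. After a refusal, the miner sees two holdouts and cannot tell which one refused. With probability about $1/2$ they are a buyer and a vendor, whose utilities $1-p$ and $p$ sum to $1$ at every price. Refusing is thus worth about $1/4$ on average. Since this option is open to \emph{each} trader, the miner must leave about $n/4$ to the traders, which is half of the surplus.

\subsection{Formal Model}\label{sec:model}
\paragraph{Markets.}
The traders are $N=\{1,\dots,n\}$ with $n\ge2$. The miner with the first commitment is player $0$, the \emph{leader}. There are $m$ divisible goods. Each can be discarded for free or bought elsewhere at price $1$, so prices range over $P=[0,1]^m$. We write $\|\cdot\|$ for the maximum norm. A trade is a vector in $X=\{x\in\R^m:\|x\|_1\le1\}$, and $x^+$ denotes its positive part.

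Trader $i$ has a publicly known type $t_i$ in a finite set $T$, and every type has at least $\nu\ge1$ traders. Type $t$ has a continuous concave valuation $v_t:X\to[-1,1]$ with $v_t(0)=0$ and $v_t(x)\le\|x^+\|_1$. The last condition says that nobody gains from the outside source alone. Utilities are quasi-linear and all players are risk neutral. The utility of trading freely at price $p$ is
\[
\phi_t(p)=\max_{x\in X}\;v_t(x)-p\cdot x .
\]
This function is convex and $1$-Lipschitz, with values in $[0,1]$. We write $\phi_i=\phi_{t_i}$ and $\Phi=\sum_{i\in N}\phi_i$. In the popsicle market, a vendor has $v(x)=0$ and $\phi(p)=p$, while a buyer has $v(x)=x$ and $\phi(p)=1-p$.

By the minimax theorem, the surplus of a group $S$ is
\begin{equation}\label{eq:W}
W(S)=\max_{x\in X^S}\Big\{\sum_{i\in S}v_{t_i}(x_i)-\Big\|\Big(\sum_{i\in S}x_i\Big)^+\Big\|_1\Big\}=\min_{p\in P}\sum_{i\in S}\phi_i(p).
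\end{equation}
The formula defines $W$ on all finite multisets of types. It shows that $W$ is monotone and superadditive, that replicating a group $k$ times multiplies $W$ by $k$, and that one more trader adds at most $1$. The minimizers of $\Phi$ are the competitive prices.

\paragraph{Exchanges.}
An \emph{order} is a pair $(t,a)$ of a type and a message. We use $+$ and $-$ for the sum and difference of multisets of orders.

\begin{definition}[Exchange]\label{def:exchange}
An \emph{exchange} $M$ with integer bound $B\ge1$ consists of a finite message set $A$, a default message for each type, and utilities $u_t(a;Z)\in[-B,B]$. Here $u_t(a;Z)$ is the expected utility of type $t$ for sending $a$ when the other orders form the multiset $Z$. For every finite multiset $Z$ we require
\begin{equation}\label{eq:feas}
\sum_{(t,a)\in Z}u_t\big(a;Z-(t,a)\big)\le W(Z)+B .
\end{equation}
\end{definition}

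An exchange is anonymous, since it sees only a multiset. It may randomize, burn money, depend on $n$, $h$ and the type frequencies, and even observe true types. The slack $B$ in \eqref{eq:feas} allows a bounded subsidy or a liquidity pool with bounded reserves.

The \emph{batch auction} has $A=T$, and the default is to report truthfully. Given reports $a_i$, it picks a saddle point $(x,p)$ of $\sum_i(v_{a_i}(x_i)-p\cdot x_i)$, maximizing over trades and minimizing over $p\in P$. The choice depends only on the multiset of reports, and by concavity equal reports can be given equal trades. Trader $i$ receives $x_i$ and pays $p\cdot x_i$. At a saddle point the payments sum to $\|(\sum_ix_i)^+\|_1$, which covers any shortfall of goods. Hence \eqref{eq:feas} holds without the slack, and $B=2$ suffices. A truthful trader receives exactly $\phi_i(p)$.

\paragraph{The game.}
An exchange $M$ defines a game $G$ with three stages.
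\begin{enumerate}
\item The leader observes a private coin and sends each trader a private, non-binding instruction in $A\cup\{\bot\}$.
\item The traders simultaneously choose actions in $A\cup\{\bot\}$. Those who send a message receive their utility from $M$. The action $\bot$ hands the trade to the leader, who settles it through a side channel at the trader's reservation value. Thus the set $O$ of traders choosing $\bot$ receive $0$, and the leader receives $W(O)$.
\item The players make voluntary side payments in multiples of $1/n$. A trader can pay each other player up to $B$. The leader can pay each trader up to $(n+2)B$.
\end{enumerate}
The coin is uniform on a finite set. We take this set large enough that every distribution on instruction profiles can be produced up to total variation distance $1/n$.

Commitments are modeled as in \cite{has,mev}. A \emph{cut} for player $i$ deletes some of that player's moves, respects information sets, and leaves a move at every decision node. In $C^i(G)$, player $i$ publicly chooses a cut of $G$ and the remaining game is played. In $C^0(C^1(\cdots C^n(G)))$, each player's restrictions can therefore depend on all later cuts. The numbering of the traders is arbitrary.

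The \emph{oblivious strategy} of a trader is to cut nothing, send the default message, and pay nobody. For $0\le h<n$, let $\Gamma_h(M)$ be the game $C^0(C^1(\cdots C^n(G)))$ \emph{with $h$ oblivious traders}. This means that chance first draws a uniformly random $h$-subset $R\subseteq N$, whose members must use the oblivious strategy. Each trader learns only whether they belong to $R$, and other players learn nothing. This game is finite and has perfect recall, so it has a sequential equilibrium \cite{kw}. We write $U_i$ for the expected utility of player $i$, averaged also over $R$. The MEV is $U_0$.

\subsection{The Sampling Gap}
Let $w_r=\E[W(S)]/r$ for a uniformly random $r$-subset $S\subseteq N$, and let $\Delta_h=w_n-w_{h+1}$. Since $w_1=0$, the quantity $n\Delta_0$ is the entire surplus.

We say that the market \emph{grows to $\mu$} if $T$ is fixed, $n\to\infty$, and the type frequencies tend to a distribution $\mu$ of full support. Put $w(\mu)=\min_p\sum_t\mu_t\phi_t(p)$. For fixed $h$, the gap then tends to
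\[
\Delta_h(\mu)=w(\mu)-\E[w(\hat\mu)],
\]
where $\hat\mu$ is the empirical distribution of $h+1$ independent samples from $\mu$. To bound it we use a standard chaining estimate \cite{dudley}, proved here to fix the constant.

\begin{lemma}\label{lem:chain}
Let $(V_p)_{p\in P}$ be a mean-zero process with continuous paths such that $\E e^{\lambda(V_p-V_q)}\le e^{\lambda^2\theta^2\|p-q\|^2/2}$ for all $\lambda,p,q$. Then $\E\sup_pV_p\le\theta\sqrt m$. In particular, if $f_1,\dots,f_n$ are $1$-Lipschitz on $P$ and $S$ is a uniformly random $r$-subset of $N$, then
\[
\E\sup_{p\in P}\Big[\frac1n\sum_{i\in N}f_i(p)-\frac1r\sum_{i\in S}f_i(p)\Big]\le\sqrt{m/r}.
\]
\end{lemma}
\begin{proof}
For $j\ge0$, divide $P$ into $2^{jm}$ dyadic cubes. For $j\geq1$, the center of a cube is at distance $2^{-j-1}$ from the center of its parent. The largest of the $2^{jm}$ corresponding increments has expectation at most $\theta2^{-j-1}\sqrt{2jm\ln2}$. Each $V_p$ is the value at the center of $P$ plus one increment from each level. Since $\sum_{j\ge1}2^{-j}\sqrt j\le\sqrt2$, we get $\E\sup_pV_p\le\theta\sqrt{m\ln2}$. For the second claim, Hoeffding's bound on the moment generating function holds for sampling without replacement \cite[Theorem 4]{hoeffding} and gives $\theta=1/\sqrt r$. \qed
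\end{proof}

\begin{proposition}[Size of the Gap]\label{prop:gap}
\begin{enumerate}
\item If $m=1$, then $\Delta_h(\mu)\le2^{-h-1}\binom{h}{\lfloor h/2\rfloor}$. Equality holds in the balanced popsicle market, where $w(\mu)=1/2$.
\item For every $m$ we have $\Delta_h(\mu)\le\sqrt{m/(h+1)}$. If $h+1\ge m$, some market has $\Delta_h(\mu)\ge\frac14\sqrt{m/(h+1)}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $r=h+1$.
\begin{enumerate}
\item A convex Lipschitz function $f$ on $[0,1]$ has $\min f=\frac12\big(f(0)+f(1)-\int_0^1|f'|\big)$. Therefore
\[
\Delta_h(\mu)=\frac12\int_0^1\big(\E|Y_p|-|\E Y_p|\big)\,dp,
\]
where $Y_p$ is the mean of $r$ independent copies of $\phi_t'(p)\in[-1,1]$ with $t\sim\mu$. Round each copy to $\pm1$ at random, preserving its mean. By Jensen's inequality, $\E|Y_p|$ does not decrease. A random sign of mean $y$ can be coupled to a fair sign at expected distance $|y|$. So the integrand is at most the expected absolute mean of $r$ fair signs, which equals $2^{-h}\binom{h}{\lfloor h/2\rfloor}$. In the balanced popsicle market, $\phi_t'(p)$ is itself a fair sign.

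\item For the upper bound, apply \cref{lem:chain} with $f_i=\phi_i$, evaluate at a minimizer of $\sum_{i\in S}\phi_i$, and let $n\to\infty$. For the lower bound, take $m$ balanced popsicle markets of equal size. A vendor of good $j$ has $v(x)=\sum_{l\ne j}\min(x_l,0)$ and a buyer has this valuation plus $x_j$, so their utilities at $p$ are $p_j$ and $1-p_j$. Let $D_j$ be the number of sampled buyers of good $j$ minus the number of its sampled vendors. Then $\Delta_h(\mu)=\frac1{2r}\sum_j\E|D_j|$. With $\lambda=r/m\ge1$, we have $\E D_j^2=\lambda$ and $\E D_j^4\le\lambda+3\lambda^2\le4\lambda^2$. H\"older's inequality gives $\E|D_j|\ge(\E D_j^2)^{3/2}/(\E D_j^4)^{1/2}\ge\sqrt\lambda/2$, and the claim follows. \qed
\end{enumerate}
\end{proof}

\section{A Defense}
A defense should not depend on a particular model of contracts. We therefore prove it for every game in which the batch auction keeps three basic properties.

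\begin{definition}[Uniformly Priced Game]
Consider a game with bounded utilities whose players include the traders, each of whom has a designated oblivious strategy. The game is \emph{uniformly priced} if the following hold.
\begin{enumerate}
\item[(P1)] In every play, the utilities of all players sum to at most $W(N)$.
\item[(P2)] Every play has a price $p\in P$ such that each trader $i$ who follows the oblivious strategy receives at least $\phi_i(p)$.
\item[(P3)] Every player who is not a trader has a strategy that guarantees at least $0$.
\end{enumerate}
In such a game, $U_0$ denotes the total expected utility of the non-traders.
\end{definition}

For the batch auction, $G$ is uniformly priced: (P1) follows from superadditivity, (P2) from the saddle point property, and (P3) because the leader may pay nobody. It remains so after adding commitments in any order, since a cut deletes only its owner's moves. The definition also allows secret contracts, arbitrary communication and competing attackers. It allows miners to read, reorder and insert orders. It does not allow them to censor, a point we return to in \cref{thm:robust}.

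\begin{theorem}[Defense]\label{thm:defense}
Consider any Nash equilibrium of a uniformly priced game with $h$ oblivious traders, where $0\le h<n$.
\begin{enumerate}
\item The MEV satisfies $U_0\le n\Delta_h+h$.
\item Let $h\ge1$ and $\varepsilon=\sqrt{m/h}$. Then $U_0\le\varepsilon n$, and there is a price $\bar p$ with
\[
\Phi(\bar p)\le W(N)+\varepsilon n\qquad\text{and}\qquad\sum_{i\in N}|U_i-\phi_i(\bar p)|\le2\varepsilon n .
\]
\item Suppose that for some $p^*\in P$ and $\gamma\in(0,1]$ we have $\Phi(p)\ge\Phi(p^*)+\gamma n\|p-p^*\|$ for all $p\in P$. Then
\[
U_0+\sum_{i\in N}|U_i-\phi_i(p^*)|\le n\,(9/\gamma)^{m+1}e^{-\gamma^2h/32}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For $S\subseteq N$, let $p(S)$ be the expected price when the traders in $S$ use the oblivious strategy and all other players use their equilibrium strategies. By (P2) and convexity, each $i\in S$ then receives at least $\phi_i(p(S))$ in expectation. Trader $i$ may deviate to always acting obliviously, so
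\begin{equation}\label{eq:mimic}
U_i\ge\E\big[\phi_i(p(R\cup\{i\}))\big].
\end{equation}
Let $I$ be a uniformly random trader, independent of $R$, and put $S=R\cup\{I\}$. Then $|S|=h+1$ with probability $1-h/n$, and otherwise $|S|=h$. By symmetry, $S$ is uniform given its size, and $I$ is uniform in $S$ given $S$. Summing \eqref{eq:mimic} over any fixed $J\subseteq N$ gives
\begin{equation}\label{eq:hide}
\frac1n\sum_{i\in J}U_i\;\ge\;\E\big[\mathbf 1_{I\in J}\,\phi_I(p(S))\big]\;=\;\E\Big[\frac1{|S|}\sum_{i\in S\cap J}\phi_i(p(S))\Big].
\end{equation}

For a price $q$, define the shortfall $\Lambda(q)=\sum_{i\in N}(\phi_i(q)-U_i)^+$. We have $U_0\ge0$ by (P3), and $U_0+\sum_{i\in N}U_i\le W(N)\le\Phi(q)$ by (P1). Hence $U_0+\sum_{i\in N}(U_i-\phi_i(q))^+\le\Lambda(q)$, which implies
\begin{equation}\label{eq:short}
U_0\le\Lambda(q),\qquad U_0+\sum_{i\in N}|U_i-\phi_i(q)|\le2\Lambda(q).
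\end{equation}
We also have $\Phi(q)\le\sum_{i\in N}U_i+\Lambda(q)\le W(N)+\Lambda(q)$. We now prove the three claims.
\begin{enumerate}
\item Take $J=N$ in \eqref{eq:hide} and use \eqref{eq:W}. This gives
\[
\sum_{i\in N}U_i\ge n\,\E\big[W(S)/|S|\big]\ge(n-h)w_{h+1}\ge nw_{h+1}-h .
\]
The claim follows from (P1).

\item Let $\bar p=\E[p(S)]$ and $J=\{i\in N:U_i<\phi_i(\bar p)\}$. Condition on $|S|\ge h$ and apply \cref{lem:chain} to $f_i=\mathbf 1_{i\in J}\phi_i$. By \eqref{eq:hide} and convexity,
\[
\sum_{i\in J}U_i\ge\E\sum_{i\in J}\phi_i(p(S))-\varepsilon n\ge\sum_{i\in J}\phi_i(\bar p)-\varepsilon n .
\]
Thus $\Lambda(\bar p)\le\varepsilon n$, and all three inequalities follow.

\item Let $D$ be the set of unit vectors $y$ with $p^*+\lambda y\in P$ for some $\lambda>0$. Let $g_i(y)\in[-1,1]$ be the directional derivative of $\phi_i$ at $p^*$. It is $1$-Lipschitz on $D$, and convexity gives $\phi_i(p^*+\lambda y)\ge\phi_i(p^*)+\lambda g_i(y)$. By assumption, $\frac1n\sum_ig_i(y)\ge\gamma$.

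Choose a $\gamma/4$-net of $D$ with at most $(1+8/\gamma)^m\le(9/\gamma)^m$ points. Call $S$ \emph{good} if $\frac1{|S|}\sum_{i\in S}g_i\ge3\gamma/4$ on the net, in which case this average is at least $\gamma/2$ on all of $D$. By Hoeffding's inequality, $S$ fails to be good with probability $\pi\le(9/\gamma)^me^{-\gamma^2h/32}$.

Let $\delta=\|p(S)-p^*\|\le1$. Since $\sum_{i\in N}U_i\le W(N)=\Phi(p^*)$, inequality \eqref{eq:hide} with $J=N$ yields
\[
0\ge\E\Big[\frac1{|S|}\sum_{i\in S}\big(\phi_i(p(S))-\phi_i(p^*)\big)\Big]\ge\frac\gamma2\,\E[\delta\,\mathbf 1_{S\text{ good}}]-\pi .
\]
So $\E\delta\le3\pi/\gamma$. By \eqref{eq:mimic} and the Lipschitz property, $\Lambda(p^*)\le n\,\E\delta$. Now \eqref{eq:short} bounds the left side of the claim by $6n\pi/\gamma$. \qed
\end{enumerate}
\end{proof}

The third part applies both with and without commitments. It is thus an approximate form of Stackelberg resilience \cite{aamas}: the utilities in all equilibria of both games are close to the same competitive vector. Its hypothesis holds in the popsicle market with $\kappa>1$ vendors per buyer, with $p^*=0$ and $\gamma=(\kappa-1)/(\kappa+1)$.

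Repetition does not help the attacker. Suppose the batch auction is repeated with the same set $R$, all actions are public, and the players share a discount factor. For discounted average utilities, (P2) holds at the discounted average price by convexity, so the theorem applies unchanged.

We next allow traders to differ in size and in how likely they are to be oblivious, and we allow censorship to succeed occasionally.

\begin{theorem}[Unequal Traders and Censorship]\label{thm:robust}
Let each $\phi_i$ be convex and $s_i$-Lipschitz with values in $[0,s_i]$, and let $W(N)=\min_P\Phi$. Let each trader $i$ be oblivious independently with probability $\beta_i>0$. Assume (P1) and (P3). In place of (P2), assume that every play has a price $p$, and that under every strategy profile a trader $i$ using the oblivious strategy receives at least $\phi_i(p)$ with probability at least $1-\eta$, and always at least $0$. Then the second part of \cref{thm:defense} holds in every Nash equilibrium with $\varepsilon n$ replaced by
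\[
\sqrt{2m\sum\nolimits_is_i^2/\beta_i}\;+\;\eta\sum\nolimits_is_i .
\]
\end{theorem}
\begin{proof}
Inequality \eqref{eq:mimic} holds with an additional loss of $\eta s_i$. Let $\xi_i=\mathbf 1_{i\in R}/\beta_i$. By independence, $R\cup\{i\}$ has the law of $R$ conditioned on $i\in R$. Hence $U_i\ge\E[\xi_i\phi_i(p(R))]-\eta s_i$.

Let $\xi'$ be an independent copy of $\xi$ and let the $\zeta_i$ be independent fair signs. For any $J\subseteq N$, Jensen's inequality and symmetry give
\[
\E\sup_p\sum_{i\in J}(1-\xi_i)\phi_i(p)\le\E\sup_p\sum_{i\in J}\zeta_i(\xi_i'-\xi_i)\phi_i(p).
\]
Given $\xi$ and $\xi'$, \cref{lem:chain} applies with $\theta^2=\sum_is_i^2(\xi_i'-\xi_i)^2$, and $\E\theta^2\le2\sum_is_i^2/\beta_i$. As before, taking $\bar p=\E[p(R)]$ and $J=\{i:U_i<\phi_i(\bar p)\}$ bounds $\Lambda(\bar p)$ by the stated quantity. \qed
\end{proof}

If all $\beta_i$ equal $\beta$, the bound relative to the total volume $\sum_is_i$ is $\sqrt{2m\mathcal H/\beta}+\eta$, where $\mathcal H=\sum_is_i^2/(\sum_is_i)^2$ is the Herfindahl index of the order sizes. If a batch stays open for $\ell$ blocks, and each of their miners independently includes all pending orders with probability $\beta$, we may take $\eta=(1-\beta)^\ell$.

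\section{A Matching Stackelberg Attack}
We return to the game $\Gamma_h(M)$ of \cref{sec:model}, for an arbitrary exchange $M$. The attack has two parts. A contract turns threats into profit, and a suitable order flow supplies the threats.

For $S\subseteq N$, let $S^\circ$ be the multiset of default orders of its members. A \emph{threat} against $S$ is a random multiset $Z_S$ of orders that the traders in $N\setminus S$ can always supply, using at most one order each. The value of refusing for $i\in S$ is
\[
d_i(S)=\max\Big\{0,\;\max_{a\in A}\E\,u_{t_i}\big(a;(S\setminus\{i\})^\circ+Z_S\big)\Big\}.
\]
This allows the trader who refuses to send the best message, which need not be the default.

\begin{lemma}[The Contract]\label{lem:contract}
Fix a threat against each $(h+1)$-subset of $N$, and let $S$ be a uniformly random such subset. In every sequential equilibrium of $\Gamma_h(M)$,
\[
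U_0\ge W(N)-n\,\E\Big[\frac1{h+1}\sum_{i\in S}d_i(S)\Big]-h-3B .
\]
\end{lemma}
\begin{proof}
A trader \emph{signs} by choosing the cut that forces them to obey the leader's instruction and to pay nobody, whatever the later cuts are. Let $H$ be the set of traders who do not sign, and note that $R\subseteq H$. Let $c_i(S)$ be the least multiple of $1/n$ strictly above $d_i(S)+2B/n$, so that $c_i(S)\le d_i(S)+3B/n$. Consider the leader's contract that gives the members of $H$ the instruction $\bot$ and no payment, and treats the signers as follows.
\begin{quote}
\textbf{if} $|H|=h$ \textbf{then}
\begin{quote}
instruct all signers to choose $\bot$, and pay each signer $i$ the amount $c_i(H\cup\{i\})$
\end{quote}
\textbf{else if} $|H|=h+1$ \textbf{then}
\begin{quote}
draw $Z_H$ using the coin, instruct signers to submit it and the remaining signers to choose $\bot$, and pay each signer $(n+2)B$
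\end{quote}
\textbf{else}
\begin{quote}
instruct all signers to choose $\bot$, and pay each signer $(n+2)B$
\end{quote}
\textbf{end}
\end{quote}

We claim that after this contract, every trader outside $R$ signs at each of their commitment information sets. We use downward induction on $i$. Fix a node at which $i\notin R$ chooses a cut. It specifies $R$ and the earlier cuts. By induction, all later traders outside $R$ will sign whatever $i$ does.

Suppose first that some earlier trader outside $R$ did not sign. Then $|H|>h$ in any case, and signing gives $i$ at least $(n+2)B-B$. Not signing gives at most $B$ from the exchange and $(n-1)B$ from the other traders, which is strictly less.

Suppose instead that all earlier traders outside $R$ signed, and let $S=R\cup\{i\}$. Signing gives $i$ exactly $c_i(S)$. Any other cut leads to $H=S$, and then nobody pays $i$. The instruction to $i$ is constant, so their action is independent of the coin. The threat is produced up to total variation distance $1/n$, so $i$ expects at most $d_i(S)+2B/n<c_i(S)$.

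Signing is thus strictly better at every node, and hence under every belief. This proves the claim.

The contract therefore leads to $H=R$. The leader receives $W(N\setminus R)\ge W(N)-h$ and pays at most $3B+\sum_{i\notin R}d_i(R\cup\{i\})$. If $i$ is uniform outside $R$, then $R\cup\{i\}$ is a uniform $(h+1)$-subset in which $i$ is a uniform element. So the sum has expectation $(n-h)\,\E[\frac1{h+1}\sum_{i\in S}d_i(S)]$. The leader's equilibrium utility is at least the utility of this contract, and $d_i\geq0$ lets us replace $n-h$ by $n$. \qed
\end{proof}

The large bonus is never paid when the traders respond rationally. Its role is to make signing the only such response.

We now need a threat that holds $S$ to about $W(S)$. A boycott may fail, because an exchange could let one clever holdout take the surplus of all the others. Instead, the leader surrounds the holdouts with many clones of each, all playing optimally. A holdout can do little better than a clone, and the clones together cannot earn much more than they create. A random number of decoys keeps the exchange from noticing that one default order is missing.

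\begin{lemma}[Cloning]\label{lem:clone}
Let $|S|=r\geq1$, and let $K\ge1$ be an integer with $4K^2r\le\nu$. For every exchange with bound $B$, there is a threat against $S$ such that
\[
\sum_{i\in S}d_i(S)\le W(S)+11Br/K .
\]
\end{lemma}
\begin{proof}
Let $r_t$ be the number of traders of type $t$ in $S$, and consider only types with $r_t\ge1$. Set $u_t(\bot;\cdot)=0$, and let the action $\bot$ contribute no order. Independently for each $t$, draw independent uniform integers
\[
F_t\in\{1,\dots,K\},\qquad L_t\in\{K^2r_t+1,\dots,K^2r_t+K\}.
\]
Let $\sigma=(\sigma_t)_t$ be distributions on $A\cup\{\bot\}$. Define $Z(\sigma)$ to consist, for each $t$, of $F_t$ \emph{decoys} of type $t$ who send the default message and $L_t$ \emph{clones} of type $t$ who act independently according to $\sigma_t$. Put $Y(\sigma)=S^\circ+Z(\sigma)$. It involves at most
\[
r_t+2K+K^2r_t\le(K^2+3K)r_t\le\nu
\]
traders of type $t$, so $Z(\sigma)$ is a threat against $S$.

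The utility $\E\,u_t(a;Y(\sigma))$ is a polynomial in $\sigma$. By Kakutani's fixed point theorem, there is a $\sigma$ such that each $\sigma_t$ is supported on the maximizers of this utility over $a\in A\cup\{\bot\}$. Fix this $\sigma$, write $Y=Y(\sigma)$, and let $b_t\ge0$ be the maximum. We take $Z_S=Z(\sigma)$.

A member $i\in S$ of type $t$ faces $Y$ with one default order of type $t$ removed. This amounts to replacing $F_t$ by $F_t-1$, which changes the distribution by at most $1/K$ in total variation. Hence
\begin{equation}\label{eq:dev}
d_i(S)\le b_t+2B/K .
\end{equation}

Let $y_t(l)$ be the expected utility of type $t$ for playing $\sigma_t$ against $Y$, when $Y$ is built with $l$ clones of type $t$ in place of $L_t$. Then $\E\,y_t(L_t)=b_t$, and the same shift argument gives $\E\,y_t(L_t-1)\ge b_t-2B/K$. When the exchange is run on $Y$, the clones of type $t$ together expect
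\[
\E\big[L_t\,y_t(L_t-1)\big]\ge K^2r_t\,(b_t-2B/K)-KB\ge K^2r_tb_t-3KBr_t .
\]
The members of $S$ and the decoys number at most $2Kr$, and each receives at least $-B$. So the expected total utility is at least $K^2\sum_tr_tb_t-5KBr$.

On the other hand, \eqref{eq:feas} and the properties of $W$ bound the total by
\[
W(Y)+B\le(K^2+3K)W(S)+B\le K^2W(S)+4KBr .
\]
It follows that $\sum_tr_tb_t\le W(S)+9Br/K$. Summing \eqref{eq:dev} over $S$ completes the proof. \qed
\end{proof}

The attack and the defense now meet.

\begin{theorem}[Main Result]\label{thm:main}
Let $0\le h<n$. For every exchange $M$ with bound $B$, every sequential equilibrium of $\Gamma_h(M)$ satisfies
\[
\frac{U_0}n\ge\Delta_h-47B\sqrt{\frac{h+1}\nu}.
\]
For the batch auction, every Nash equilibrium satisfies $U_0/n\le\Delta_h+h/n$.

In particular, fix $h$ and let the market grow to $\mu$. For the batch auction, $U_0/n\to\Delta_h(\mu)$ along every sequence of sequential equilibria. For any exchanges with $B=o(\sqrt n)$, every such sequence has $\liminf U_0/n\ge\Delta_h(\mu)$.
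\end{theorem}
\begin{proof}
The upper bound is \cref{thm:defense}. For the lower bound, let $z=\sqrt{(h+1)/\nu}$. If $z>1/2$, the claim follows from $U_0\ge0$ and $\Delta_h\le1$. Otherwise let $K=\lfloor1/(2z)\rfloor$, so that $K\ge1/(4z)$ and $4K^2(h+1)\le\nu$. Using the threats of \cref{lem:clone} in \cref{lem:contract}, we obtain
\[
U_0\ge W(N)-nw_{h+1}-44Bnz-h-3B .
\]
Finally, $h+3B\le3B(h+1)=3B\nu z^2\le3Bnz$. The limits follow because $\nu=\Theta(n)$ in a growing market. \qed
\end{proof}

For $h=0$, the theorem says that every exchange loses almost its entire surplus, so the oblivious traders are indispensable. By \cref{prop:gap}, the optimal MEV per trader in the worst large market is $\Theta(\sqrt{m/(h+1)})$ whenever $h+1\ge m$. In the balanced popsicle market, the leader's share of the surplus tends to
\[
2^{-h}\binom{h}{\lfloor h/2\rfloor}\sim\sqrt{\frac2{\pi h}} .
\]
This is $1$ for $h=0$, it is $1/2$ for $h=1$, and it is below $8\%$ for $h=100$.

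\subsection{Oblivious Traders Alone Are Not Enough}
The same contract shows why the pricing rule matters. Let $b=(b_t)_{t\in T}$ be nonnegative. Say that an exchange can be \emph{squeezed to $b$} if, for every $h$ and $\delta>0$, there is a finitely supported random multiset $Z$ such that
\[
\E\,u_t(a;Y+Z)\le b_t+\delta
\]
for all $t$, all $a$, and all multisets $Y$ of $h$ default orders.

Our example is the \emph{posted-price exchange} for the popsicle market. Messages are multiples of a tick $\tau$ in $[0,1]$, where $1/\tau$ is an integer. A vendor's message is an asking price, and a buyer's message is a limit, which plays the role of slippage. Buyers arrive in uniformly random order. Each buys the cheapest remaining popsicle at its asking price, provided this is within their limit, with ties broken at random. The defaults are truthful: ask $0$ and limit $1$.

\begin{theorem}[Posted Prices]\label{thm:posted}
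Fix any $h$, let the market grow to $\mu$, and take any sequence of sequential equilibria.
\begin{enumerate}
\item If a fixed exchange can be squeezed to $b$, then $\liminf U_0/n\ge w(\mu)-\sum_t\mu_tb_t$. This bound does not depend on $h$. It is positive for some $\mu$ unless a single price $p$ satisfies $\phi_t(p)\le b_t$ for all $t$.
\item Consider the popsicle market with $\kappa\ge1$ vendors per buyer and the posted-price exchange with $\tau\le e^{-\kappa}$. Then $\liminf U_0/W(N)\ge e^{-\kappa}-\tau$.
\end{enumerate}
\end{theorem}
\begin{proof}
\begin{enumerate}
\item For large $n$, the multiset $Z$ is a threat against every $(h+1)$-set $S$, with $d_i(S)\le b_{t_i}+\delta$. Apply \cref{lem:contract}, and let $n\to\infty$ and then $\delta\to0$. By the minimax theorem,
\[
\max_\mu\Big(w(\mu)-\sum_t\mu_tb_t\Big)=\min_{p\in P}\max_{t\in T}\big(\phi_t(p)-b_t\big).
\]
If no price as in the statement exists, this value is positive. By continuity, the bound is then positive for some $\mu$ of full support.

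\item We use an equal-revenue distribution, as in the mixed Bertrand equilibria of \cite{baye}. Let $\rho=e^{-\kappa}$, and let $Q\in[\rho,1]$ satisfy $\Pr[Q\ge q]=\rho/q$ for $q\in[\rho,1]$. Then $\E Q=\rho(1+\kappa)$. Let $Q'>0$ be $Q$ rounded down to a multiple of $\tau$. Let $Z$ consist of $h+1$ vendors who ask $Q'$ and $k$ buyers with limit $0$.

Against $Y+Z$, a vendor who asks $q>Q'$ never sells, because at most $h$ buyers accept a positive price. A vendor asking $q$ therefore earns at most $q\Pr[Q'\ge q]\le\rho$. A buyer obtains a free popsicle only if fewer than $h$ of the $k$ added buyers arrive earlier, which has probability at most $h/(k+1)$. Otherwise the buyer gains at most $1-Q'$. Taking $k$ large, we see that the exchange can be squeezed to $\rho$ for vendors and $1-\rho(1+\kappa)+\tau$ for buyers.

The surplus is $1$ per buyer. By the first part, the leader's share is in the limit at least $\rho(1+\kappa)-\tau-\kappa\rho=e^{-\kappa}-\tau$. \qed
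\end{enumerate}
\end{proof}

With two vendors per buyer and a fine tick, a large posted-price market thus loses more than $13\%$ of its surplus for every fixed $h$. Under the batch auction, the share lost in the same market is exponentially small in $h$.

Two assumptions limit the attack: the exchange is anonymous, and the leader can promise far more than any trader can pay. We do not know the optimal MEV when messages may name other traders, or when the leader has little collateral. The defense needs neither assumption. It does need orders to reach the auction with high probability, and it needs a trader who declines to commit to be indistinguishable from one who never considered it.

\end{document}
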